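# Exact Learning Rates of Empirical Feature-Based Regularization with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that minimize the hinge loss over linear combinations of empirical features, that is, kernel principal components, with a penalty on the coefficients. Under noise, capacity and regularity conditions we determine the worst-case learning rate of the $\ell^q$ penalty up to logarithmic factors. With bounded noise and eigenvalues of order $j^{-\alpha}$, the rate for $1\le q\le2$ is $m^{-1+(1-1/q)/\alpha}$. Concave penalties such as $\ell^1$ and SCAD attain the minimax rate $1/m$ with sparse expansions, while no exponent $q>1$ does. The case $q=2$ is the support vector machine. Its classical rate $m^{-\alpha/(\alpha+1)}$ improves to $m^{-1+1/(2\alpha)}$, and no choice of the regularization parameter does better. The kernel projection machine is suboptimal for every choice of dimension, and can be slower than the support vector machine. All results extend to every positive Tsybakov noise exponent.

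**Keywords:** empirical features, concave regularizer, hinge loss, support vector machine, kernel projection machine, sparsity.

## 1. Introduction

Many kernel methods can be described by how they weight the principal components of the data. Let $K$ be a measurable positive semidefinite kernel on an input space $X$, with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$, and write $\mathbf x=\{x_i\}_{i=1}^m$. With $K_x=K(\cdot,x)$, define operators on $\mathcal H_K$ by
$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$
Their eigenvalues, in nonincreasing order, are $\lambda_j$ and $\lambda_j^{\mathbf x}$. The *empirical features* $\phi_j^{\mathbf x}$ are orthonormal eigenfunctions of $L_K^{\mathbf x}$ with positive eigenvalues. There are at most $m$ of them. For $f_c=\sum_jc_j\phi_j^{\mathbf x}$ we have
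$$\|f_c\|_K=\|c\|_2,\qquad \|f_c\|_{\mathbf x}^2:=\frac1m\sum_{i=1}^mf_c(x_i)^2=\sum_j\lambda_j^{\mathbf x}c_j^2.\tag{1}$$

We consider the classifier $\operatorname{sgn}f^{\mathbf z}$, where $f^{\mathbf z}=f_{c^{\mathbf z}}$ and
$$c^{\mathbf z}\in\arg\min_c\Big\{\mathcal E_{\mathbf z}(f_c)+\gamma\sum_j\Omega(|c_j|)\Big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(1-y_if(x_i))_+.\tag{2}$$
Guo and Zhou (2012) and Guo, Fan and Zhou (2016) analyzed this scheme with the least squares loss, for which it splits into univariate problems. The latter authors expected the freedom in the choice of $\Omega$ to bring advantages over ridge regression, and asked for an analysis of other losses.

Two familiar algorithms belong to this setting. The choice $\Omega(t)=t^2$ gives the support vector machine (SVM) without offset. Replacing the penalty by the constraint $c_j=0$ for $j>D$ gives the kernel projection machine (KPM), proposed by Blanchard et al. (2004) as an alternative to the SVM. For least squares, projection is known to be at least as good as ridge regression in several senses (Dicker et al., 2017; Kim et al., 2026). For the hinge loss, comparisons have rested on upper bounds (Blanchard and Zwald, 2008).

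We show that with the hinge loss the regularizer determines the learning rate. Suppose that the noise is bounded, that $\lambda_j=O(j^{-\alpha})$, and that a minimizer of the hinge risk lies in the range of $L_K^r$ with $r\ge1/2$. The worst-case excess misclassification error then decays with the following powers of $1/m$.

| Algorithm | Exponent |
|---|---|
| Any algorithm | at most $1$ |
| Scheme (2) with $\ell^1$ or SCAD | exactly $1$ |
| Scheme (2) with $\ell^q$, $1<q\le2$ | exactly $1-(1-1/q)/\alpha$ |
| SVM | exactly $1-1/(2\alpha)$; the classical guarantee is $\alpha/(\alpha+1)$ |
| KPM | at most $\varrho/(\varrho+1)$, where $\varrho=\alpha(r+1/2)$ |

The value $\alpha=1$ imposes no condition on the eigenvalues. In that case the $\ell^1$ scheme, which is a linear program, learns at rate $1/m$, while the best tuned SVM learns at rate $1/\sqrt m$.

## 2. Main Results on Sparsity and Learning Rates

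This section states the results. Section 3 prepares the tools, Section 4 gives the general analysis, and the appendices contain the remaining proofs.

### 2.1 Assumptions and regularizing functions

Write $\mathbb E(y|x)=w(x)b(x)$, where $w(x)\in[0,1]$ and $b(x)\in\{-1,1\}$ is the Bayes rule. The excess misclassification error and the hinge risk are
$$\mathcal R(f)=\mathbb E\big[w(x)\mathbf 1\{\operatorname{sgn}f(x)\ne b(x)\}\big],\qquad\mathcal E(f)=\mathbb E(1-yf(x))_+.$$
The function $b$ minimizes $\mathcal E$. If $\bar f$ denotes $f$ clipped to $[-1,1]$, then
$$\mathcal R(f)\le\mathcal E(\bar f)-\mathcal E(b)=\mathbb E[w(1-b\bar f)].$$

Fix $A\ge1$, $s\in(0,\infty]$, $\alpha\ge1$ and $r\ge0$. We use the following noise, capacity and regularity conditions:
$$\rho_X\{w<t\}\le(At)^s\quad\text{for all }t>0,\tag{3}$$
$$T_k:=\sum_{j>k}\lambda_j\le Ak^{1-\alpha}\quad\text{for all }k\ge1,\tag{4}$$
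$$\mathcal E(f^*)=\mathcal E(b)\quad\text{for some }f^*=L_K^rg^*\text{ with }\|g^*\|_K\le A.\tag{5}$$
Condition (3) is that of Tsybakov (2004). For $s=\infty$ it means *bounded noise*, that is, $w\ge1/A$ almost surely. Condition (4) is automatic for $\alpha=1$ and amounts to $\lambda_j=O(j^{-\alpha})$ for $\alpha>1$. Let $\mathcal P$ be the class of distributions satisfying (3)–(5).

The rates are expressed through
$$\theta=\frac{s+1}{s+2}\in\Big(\frac12,1\Big],\qquad\kappa=\frac{2\theta-1}{\alpha+2\theta-2}\in(0,1],\qquad\theta_q=\theta-\kappa\Big(\theta-\frac1q\Big)_+.\tag{6}$$

Throughout, $m\ge3$, $0<\delta<1$ and $\Lambda=\log(m/\delta)$. We write $u\lesssim v$ for $u\le Cv$ and $u\preceq v$ for $u\le C\Lambda^Cv$. The constants depend only on $A$, the fixed exponents and $\Omega$.

A *regularizer of exponent $q$* means one of the following.

- The power $\Omega(t)=t^q$ with $1\le q\le2$.
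- A nonzero continuous concave function $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(t)\lesssim t^q$ on $[0,1]$, where $0<q\le1$. In this case the minimum in (2) is taken over $\|c\|_\infty\le\Lambda$.

The SCAD penalty has exponent $1$.

### 2.2 Sparsity and learning rates

**Theorem 1** *Let $\rho\in\mathcal P$, and let $\Omega$ be a regularizer of exponent $q$, where*
$$\frac2{\alpha+1}\le q\le2,\qquad r\ge r_q:=\frac{2-q}{\alpha q+2-q}.$$
*Take $\gamma=C_0\Lambda^4m^{-\theta_q}$ with a sufficiently large constant $C_0$. Then with confidence $1-\delta$,*
$$\mathcal R(f^{\mathbf z})\preceq m^{-\theta_q}.$$
*If $\Omega$ is concave, then $\theta_q=\theta$, and on the same event*
$$\#\{j:c_j^{\mathbf z}\ne0\}\preceq m^{2\theta/(\alpha+1)}.$$

We have $r_2=0$, $r_1=1/(\alpha+1)$ and always $r_q\le1/2$. For concave $\Omega$, the power of $m$ in $\gamma$ involves neither $\alpha$ nor $r$. The sparsity exponent is smaller than $1$ unless $\alpha=\theta=1$.

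### 2.3 Lower bounds

All lower bounds in this paper use the linear kernel on the unit ball of $\ell^2$ and finitely supported distributions. They assume that $A$ exceeds a constant depending on the exponents and that $m$ is sufficiently large. The constant $c_*>0$ is independent of $m$.

**Theorem 2** *(a) For every learning algorithm there is $\rho\in\mathcal P$ under which its excess misclassification error is at least $c_*m^{-\theta}$ with probability at least $c_*$.*

*(b) Let $\Omega(t)=t^q$ with $1/\theta<q\le2$, and let $r\ge0$ be arbitrary. There is $\rho\in\mathcal P$ such that, with probability at least $c_*$,*
$$\inf_{\gamma>0}\mathcal R(f^{\mathbf z})\ge m^{-\theta_q}(\log m)^{-C}.$$

The infimum is taken after the sample is drawn, so part (b) covers cross-validation and every other rule for choosing $\gamma$.

Thus the exponent in Theorem 1 is exact. In the range of that theorem, the $\ell^q$ scheme is minimax optimal up to logarithms if and only if
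$$q\le\frac{s+2}{s+1}.$$
Under bounded noise, this says that it is optimal precisely when the regularizer is concave.

### 2.4 Support vector machines and kernel projection machines

For the SVM we can dispense with (5). Define the approximation error
$$\mathcal D(\gamma)=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(b)+\gamma\|f\|_K^2\}.$$

**Theorem 3** *Let $\Omega(t)=t^2$.*

*(a) Assume (3). Fix $\gamma>0$ and $1\le k\le m$, and put $\Gamma=k^{\theta-1/2}m^{-\theta}+\sqrt{T_k/m}$. With confidence $1-\delta$,*
$$\mathcal R(f^{\mathbf z})\le\mathcal E(\bar f^{\mathbf z})-\mathcal E(b)\lesssim\mathcal D(\gamma)+\Lambda^3\Gamma+\Lambda^6\Gamma^2/\gamma.\tag{7}$$
*If also (4) holds and $\mathcal D(t)\le At^\beta$ for all $t>0$, where $0<\beta\le1$, then $\gamma=m^{-2\theta_2/(1+\beta)}$ gives*
$$\mathcal R(f^{\mathbf z})\preceq m^{-2\beta\theta_2/(1+\beta)}.$$

*(b) Let $\beta_0<\beta\le1$, where $\beta_0=(2\theta_2-\kappa)/(2\theta_2+\kappa)$. There is a distribution satisfying all the assumptions of (a) such that, with probability at least $c_*$,*
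$$\inf_{\gamma>0}\mathcal R(f^{\mathbf z})\ge m^{-2\beta\theta_2/(1+\beta)}(\log m)^{-C}.$$

**Theorem 4** *Put $\varrho=\alpha(r+1/2)$. There is $\rho\in\mathcal P$ such that, with probability at least $c_*$, the following holds for every $D$. Every minimizer $f$ of $\mathcal E_{\mathbf z}$ over the span of the first $D$ empirical features satisfies*
$$\mathcal R(f)\ge c_*m^{-\varrho\theta/(\varrho+\theta)}.$$

The KPM therefore misses the minimax exponent for every $r$. Under bounded noise it is slower than the SVM whenever $r<3/2-1/\alpha$.

### 2.5 Connections to earlier work

Under bounded noise, the SVM oracle inequality of Blanchard, Bousquet and Massart (2008) is governed by $\min_k\{k/m+\sqrt{T_k/m}\}$. In (7) the term $k/m$ is replaced by $\sqrt k/m$.

Under the assumptions of Theorem 3, the best exponent known to us is that of Steinwart and Christmann (2008, Chapter 7), which develops Steinwart and Scovel (2007):
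$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{\alpha\beta\theta}{\beta(\alpha-1+\theta)+\theta}\Big\}.$$
Della Vecchia et al. (2024) obtain the same exponent on random subspaces. Its second entry agrees with Theorem 3 at $\beta=\beta_0$. It is strictly smaller whenever $\alpha>1$ and $\beta>\beta_0$, which includes the well-specified case $\beta=1$.

Fast rates for $\ell^1$-penalized hinge loss were proved by Tarigan and van de Geer (2006) under conditions on the Gram matrix of a fixed dictionary. Theorem 1 needs no lower bound on any eigenvalue. For individual distributions with further structure, the SVM can converge much faster than in the worst case (Cabannes and Vigogna, 2023).

Our covering estimates follow the factorization idea of Williamson et al. (2001). Srebro et al. (2010) combined uniform-norm covers with nonnegativity for smooth losses, and Lemma 9 develops this for a loss with a kink. Long and Servedio (2010) used small configurations of noisy points to mislead convex risk minimization. In our lower bounds the misleading force comes from sampling fluctuations or from a discarded feature. Theorem 2(a) is a standard two-point bound.

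We have not optimized the logarithmic factors. We do not claim that the threshold $r_q$ or the exponent in Theorem 4 is sharp.

## 3. Properties of Empirical Features

We first bound the empirical eigenvalues. We then transfer the regularity of $f^*$ to its empirical coefficients and construct covers of $\ell^q$ balls. Dividing $\delta$ by a fixed power of $m$ changes $\Lambda$ by a constant factor, so union bounds of this size are taken without comment.

**Lemma 5** *With confidence $1-\delta$, we have $\sum_{j>k}\lambda_j^{\mathbf x}\lesssim T_k+\Lambda/m$ for all $k\le m$. Under (4) we also have $\lambda_j^{\mathbf x}\preceq j^{-\alpha}$ for all $j$.*

**Proof** For every finite-dimensional subspace $E\subset\mathcal H_K$,
$$\sum_{j>\dim E}\lambda_j^{\mathbf x}\le\frac1m\sum_i\operatorname{dist}(K_{x_i},E)^2.$$
Let $E$ be spanned by the first $k$ eigenfunctions of $L_K$, and put $Z_i=\operatorname{dist}(K_{x_i},E)^2\in[0,1]$. Since $\mathbb EZ_i=T_k$, Bernstein's inequality gives the first claim.

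Put $\tau=Ak^{1-\alpha}$. The sum $\sum_i\min\{Z_i/(m\tau),1\}$ has mean at most $1$, so it is at most $C\Lambda$ with the required confidence. Hence at most $C\Lambda$ indices have $Z_i>m\tau$, and the other $Z_i$ sum to at most $C\Lambda m\tau$. Adjoining the exceptional $K_{x_i}$ to $E$ gives
$$\sum_{j>k+C\Lambda}\lambda_j^{\mathbf x}\lesssim\Lambda k^{1-\alpha}.$$
Thus $\lambda_j^{\mathbf x}\lesssim\Lambda j^{-\alpha}$ when $j$ exceeds a multiple of $\Lambda$. For smaller $j$ use $\lambda_j^{\mathbf x}\le1$. ■

**Lemma 6** *Under the assumptions of Theorem 1, with confidence $1-\delta$ there is a coefficient vector $c^*$ such that*
$$\|c^*\|_\infty\le A,\qquad\sum_j|c_j^*|^q\preceq1,\qquad\|f^*-f_{c^*}\|_{\mathbf x}\preceq1/m.$$

**Proof** Put $\nu=2/q-1\in[0,\alpha]$. Since $\|L_K\|\le1$, we may assume that $r=r_q=\nu/(\alpha+\nu)\le1/2$.

With confidence $1-\delta$ we have $L_K+tI\le2(L_K^{\mathbf x}+tI)$ for $t=C\Lambda/m$. This is Lemma 3.6 of Rudi et al. (2013), and it is trivial if $t\ge\|L_K\|$. Let $P_J$ be the orthogonal projection onto the features with index at most $J$. Operator monotonicity of the power $2r$, together with Lemma 5, gives
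$$\|f^*-P_Jf^*\|_K\le A(2\lambda_{J+1}^{\mathbf x}+2t)^r\preceq J^{-\alpha r}+m^{-r}.$$

Take $D=\lceil m^{2/(\alpha+\nu)}\rceil$, and let $c^*$ be the coefficient vector of $P_Df^*$. Then $\|c^*\|_\infty\le\|f^*\|_K\le A$. For $1\le J\le D$, Hölder's inequality yields
$$\Big(\sum_{J<j\le2J}|c_j^*|^q\Big)^{1/q}\preceq J^{\nu/2}(J^{-\alpha r}+m^{-r})\lesssim1,$$
because $\nu/2\le\alpha r$ and $D^{\nu/2}\lesssim m^r$. Summing over dyadic $J$ proves the second bound. Finally, $D^{-\alpha}\le1/m$, so
$$\|f^*-P_Df^*\|_{\mathbf x}\le(\lambda_{D+1}^{\mathbf x})^{1/2}\|f^*-P_Df^*\|_K\preceq D^{-\alpha/2}m^{-r}\le1/m.\qquad■$$

**Lemma 7** *Let $1\le q\le2$, $R\ge1$ and $1\le j\le2m$. There are sets $\mathcal F_j,\mathcal F_j'\subset\mathcal H_K$, determined by $\mathbf x$ and of cardinality at most $m^{Cj}$, with the following property. Whenever $\|c\|_q\le R$, some $f\in\mathcal F_j$ and $f'\in\mathcal F_j'$ satisfy*
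$$\|f_c-f\|_{\mathbf x}\le R\Big(j^{1/2-1/q}\sqrt{\lambda_{j+1}^{\mathbf x}}+m^{-2}\Big),$$
$$\max_i|f_c(x_i)-f'(x_i)|\le\Delta_j:=CRj^{-1/q}.$$

**Proof** Retain the first $j$ coefficients and the $j$ largest in absolute value, and round them to multiples of $Rm^{-3}$. This produces at most $m^{Cj}$ functions $f$, which form $\mathcal F_j$. The discarded coefficients have indices above $j$ and absolute values at most $Rj^{-1/q}$. Their $\ell^2$ norm is therefore at most $Rj^{1/2-1/q}$. By (1) we obtain the first bound, and also $\|f_c-f\|_K\le2Rj^{1/2-1/q}$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that, for any norm $\|\cdot\|$, a Euclidean unit ball is covered by $\exp\{C(\mathbb E\|G\|/t)^2\}$ balls of radius $t$. Here $G$ is a standard Gaussian vector. On the span of the $K_{x_i}$, the norm $\max_i|f(x_i)|$ has $\mathbb E\|G\|\lesssim\sqrt{\log m}$. Take $t=j^{-1/2}$, scale this cover by $2Rj^{1/2-1/q}$, and add its centers to the elements of $\mathcal F_j$. This gives $\mathcal F_j'$. ■

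## 4. General Analysis of Sparsity and Error

The upper bounds follow from one inequality that holds for all coefficient vectors at once. For $1\le q\le2$ and $1\le k\le m$, put
$$\Gamma_q(k)=k^{(\theta-1/q)_+}m^{-\theta}+k^{1/2-1/q}\sqrt{T_k/m}.$$
Under (4), the definition of $\kappa$ gives
$$\Gamma_q(\lceil m^\kappa\rceil)\lesssim m^{-\theta_q}.\tag{8}$$

**Theorem 8** *Assume (3), and fix $q\in[1,2]$ and $1\le k\le m$. For a suitable constant $C_1$ define*
$$Q(c)=\mathcal E_{\mathbf z}(f_c)-\mathcal E_{\mathbf z}(b)+C_1\Lambda^3\Gamma_q(k)(1+\|c\|_q).$$
*With confidence $1-\delta$, every $c$ satisfies*
$$Q(c)\ge0,\qquad\mathcal R(f_c)\lesssim Q(c)+\Lambda^3\|c\|_2^2/m.\tag{9}$$
*If $q=2$, then also $\mathcal E(\bar f_c)-\mathcal E(b)\lesssim Q(c)$.*

The proof is in Appendix A. It rests on the following observation. If a nonnegative vector $g$ is approximated uniformly within $\Delta$, then soft thresholding the approximation leaves a squared Euclidean error of at most $2\Delta\|g\|_1$. Under bounded noise the clipped excess hinge risk controls the relevant $\ell^1$ norm. A small excess risk therefore shrinks the links of a chaining argument at every scale. The usual variance bound shrinks only the diameter of the class.

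**Proof of Theorem 1.** Apply Theorem 8 with the exponent $\bar q=\max\{q,1\}$ and $k=\lceil m^\kappa\rceil$. Note that $\theta_{\bar q}=\theta_q$.

Write $N(c)=\sum_j\Omega(|c_j|)$. Every admissible $c$ satisfies
$$\|c\|_2\le\|c\|_{\bar q}\lesssim1+\Lambda N(c).$$
For powers $q\ge1$ this is clear. For concave $\Omega$ it follows from $\Omega(t)\ge t\Omega(\Lambda)/\Lambda\ge t\Omega(1)/\Lambda$ on $[0,\Lambda]$. Hence, by (8) and for large $C_0$,
$$Q(c)\le\mathcal E_{\mathbf z}(f_c)-\mathcal E_{\mathbf z}(b)+\frac\gamma2(1+N(c)).$$

By (3), $w>0$ almost surely. A minimizer of the hinge risk satisfies $bf^*=1$ where $0<w<1$ and $bf^*\ge1$ where $w=1$. So $\mathcal E_{\mathbf z}(f^*)=\mathcal E_{\mathbf z}(b)$ almost surely.

We may assume $\Lambda\ge A$, since otherwise $m$ is bounded. The vector $c^*$ of Lemma 6 is then admissible, and $N(c^*)\preceq1$. Comparing $c^{\mathbf z}$ with $c^*$ in (2) gives
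$$Q(c^{\mathbf z})+\frac\gamma2N(c^{\mathbf z})\le\|f^*-f_{c^*}\|_{\mathbf x}+\gamma N(c^*)+\frac\gamma2\preceq\gamma.$$
Since $Q\ge0$, we obtain $N(c^{\mathbf z})\preceq1$ and $\|c^{\mathbf z}\|_2\preceq1$. Now (9) proves the learning rate.

For the sparsity bound, choose $t_0>0$ at which the left derivative $\omega$ of $\Omega$ is positive. At most $N(c^{\mathbf z})/\Omega(t_0)\preceq1$ coefficients exceed $t_0$ in absolute value. Put
$$S=\{j:0<|c_j^{\mathbf z}|\le t_0\},\qquad H=\sum_{j\in S}1/\lambda_j^{\mathbf x}.$$
Move each coefficient in $S$ toward zero by $t/\lambda_j^{\mathbf x}$, with $t>0$ small. By concavity the penalty decreases by at least $\gamma\omega tH$. By (1) the empirical risk increases by at most $t\sqrt H$. Minimality implies $H\le(\gamma\omega)^{-2}$, while Lemma 5 gives $|S|^{\alpha+1}\preceq H$. This proves the claim. ■

**Proof of Theorem 3(a).** Let $f_0$ attain $\mathcal D(\gamma)$. Put $R=1+\|f_0\|_K$, $u=b(x)f_0(x)$ and
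$$Z=(1-yf_0(x))_+-(1-yb(x))_+.$$
Then $|Z|\le R$. Considering the two possible labels gives
$$\mathbb E(Z|x)\ge w(1-u)_++\tfrac{1-w}2(u-1)_+,$$
$$\mathbb E(|Z|\,|\,x)\le(1-u)_++\tfrac{1-w}2(u-1)_+.$$
Splitting at $w=m^{\theta-1}/A$ and using (3), we find
$$\mathbb EZ^2\lesssim R^2m^{1-2\theta}+Rm^{1-\theta}\,\mathbb EZ.$$
By Bernstein's inequality, with confidence $1-\delta$,
$$\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(b)\le2\mathbb EZ+C\Lambda Rm^{-\theta}.$$

Projecting $f_0$ onto the empirical features preserves its sample values and does not increase its norm. Comparison in (2) therefore yields
$$Q(c^{\mathbf z})+\gamma\|f^{\mathbf z}\|_K^2\le2\mathcal D(\gamma)+C\Lambda^3\Gamma(1+\|f_0\|_K+\|f^{\mathbf z}\|_K).$$
Apply $C\Lambda^3\Gamma t\le\gamma t^2+C^2\Lambda^6\Gamma^2/\gamma$ to both norms. The last statement of Theorem 8 gives (7), and the rate follows from (8). ■

## Appendix A. Proof of Theorem 8

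Write $\Gamma=\Gamma_q(k)$ and note that $m\Gamma\ge1$. Put
$$w_i=w(x_i),\qquad g_i(f)=1-b(x_i)\bar f(x_i)\in[0,2],\qquad W(f)=\sum_iw_ig_i(f).$$

**Lemma 9** *Assume (3). Given $\mathbf x$, let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_i|\le2$. With confidence $1-\delta$, every $c$ satisfies*
$$\Big|\sum_i\xi_ig_i(f_c)\Big|\le\frac13W(f_c)+C\Lambda^3m\Gamma(1+\|c\|_q).$$

**Proof** The claim is trivial for $\|c\|_q>m$. It therefore suffices to treat the balls $\|c\|_q\le R$ for dyadic $R\in[1,2m]$. Write $g=g(f_c)$ and $W=W(f_c)$.

Let $j$ run through $1,2,4,\dots,J$, where $m\le J<2m$. With the sets of Lemma 7, define
$$\mathcal N_j=\{g(f):f\in\mathcal F_j\}\cup\{(g(f')-\Delta_j)_+:f'\in\mathcal F_j'\}\subset\mathbb R^m.$$
Add the level $j=1/2$, with $\mathcal N_{1/2}=\{0\}$ and $\Delta_{1/2}=R$.

Hoeffding's inequality and a union bound show that, with the required confidence,
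$$|\langle\xi,v-v'\rangle|\lesssim\sqrt{j\Lambda}\,\|v-v'\|_2\qquad\text{for all }j\ge1,\ v\in\mathcal N_j,\ v'\in\mathcal N_{j/2}.$$
Telescope along the points of the $\mathcal N_j$ nearest to $g$, and bound the last remainder using $\|\xi\|_2\le2\sqrt J$. This gives
$$|\langle\xi,g\rangle|\lesssim\sum_j\sqrt{j\Lambda}\,\operatorname{dist}(g,\mathcal N_j).\tag{10}$$

*Levels $j<2k$.* If $\|g-g(f')\|_\infty\le\Delta_j$, then
$$0\le g_i-(g_i(f')-\Delta_j)_+\le\min\{g_i,2\Delta_j\}.$$
At level $1/2$ the zero vector satisfies the same bound. Put $h_j=(j/m)^{1-\theta}/A$ and $n_j=\#\{i:w_i<h_j\}$. Splitting the indices at $w_i=h_j$ gives
$$\operatorname{dist}(g,\mathcal N_j)^2\le4\Delta_j^2n_j+2\Delta_jW/h_j.$$
By (3) and Bernstein's inequality, $n_j\lesssim\Lambda m(j/m)^{2\theta-1}$ at all levels, with the required confidence. Also $\Delta_j(j/m)^\theta\lesssim R\Gamma$ for $j<2k$. Each of these levels thus contributes to (10) at most a constant times
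$$\Lambda mR\Gamma+\sqrt{\Lambda WmR\Gamma}.$$

*Levels $j\ge2k$.* Lemma 5 gives $\lambda_{j+1}^{\mathbf x}\lesssim(T_k+\Lambda/m)/j$. By the first bound in Lemma 7, each of these levels contributes at most a constant times
$$R\sqrt\Lambda\Big(k^{1/2-1/q}\sqrt{mT_k+\Lambda}+1\Big)\lesssim\Lambda mR\Gamma.$$

There are $O(\Lambda)$ levels. Hence
$$|\langle\xi,g\rangle|\lesssim\Lambda^2mR\Gamma+\sqrt{\Lambda^3WmR\Gamma},$$
and the arithmetic-geometric mean inequality completes the proof. ■

**Proof of Theorem 8.** Put $\zeta_i=y_ib(x_i)$, whose conditional mean is $w_i$. Clipping does not increase the hinge loss, so
$$\mathcal E_{\mathbf z}(f_c)-\mathcal E_{\mathbf z}(b)\ge\frac1m\sum_i\zeta_ig_i(f_c).$$
Apply Lemma 9 with $\xi_i=\zeta_i-w_i$. For large $C_1$ we obtain
$$Q(c)\ge\frac2{3m}W(f_c)+\Lambda^3\Gamma(1+\|c\|_q).\tag{11}$$
In particular, $Q(c)\ge0$.

The $\ell^q$ ball depends on the sample, but it lies in a fixed ball of $\mathcal H_K$. We use Theorem 1 of Srebro et al. (2010) in the following form. Consider a loss with values in $[0,1]$ whose derivative in the prediction has a bounded Lipschitz constant. With confidence $1-\delta$, uniformly over $\|f\|_K\le R$, its expectation is at most twice its empirical mean plus $C(R^2\log^3m+\log(1/\delta))/m$.

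Take the loss $w\varphi(bf)$, where $\varphi(t)$ equals $1$ for $t\le0$, $\cos^2(\pi t/2)$ on $[0,1]$, and $0$ for $t\ge1$. Its expectation is at least $\mathcal R(f)$, and its empirical mean is at most $2W(f)/m$. A union bound over dyadic $R\le2\sqrt m$, together with (11), proves (9). For $\|c\|_2>\sqrt m$ the bound is trivial.

Finally let $q=2$. Fix a dyadic $R\in[1,2m]$, since larger norms are covered trivially by (11). Consider the functions $v=w(1-b\bar f)\in[0,2]$ with $\|f\|_K\le R$. Let $P_m$ and $P_m'$ denote averages over $\mathbf x$ and an independent copy $\mathbf x'$. Put $t=C\Lambda^3\Gamma R$ with $C$ large.

Suppose that some $v$ satisfies $\mathbb Ev>4P_mv+4t$. By Chebyshev's inequality, $P_m'v\ge\mathbb Ev/2$ with conditional probability at least $1/2$, and then
$$P_m'v-P_mv>\tfrac13(P_m'v+P_mv)+t.$$
The right side is unchanged when $x_i$ and $x_i'$ are exchanged. So the probability that such a $v$ exists is unchanged if the left side is replaced by $m^{-1}\sum_i\epsilon_i(v(x_i')-v(x_i))$, with independent random signs $\epsilon_i$. Lemma 9, applied to each sample with $\xi_i=\epsilon_iw(x_i)$ and $\xi_i=\epsilon_iw(x_i')$ respectively, makes this probability as small as required.

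Thus $\mathbb Ev\le4P_mv+4t$ for all $v$, and (11) gives the last statement. ■

## Appendix B. Lower Bounds for the Regularization Scheme

### B.1 Common constructions

An *atom* $v\in\ell^2$ of mass $p$ and level $w$ consists of the two inputs $\pm v$, each of probability $p/2$, with $\mathbb E(y|x=\pm v)=\pm w$. It is *clean* if $w=1$. A linear function $f$ *loses* the atom if $f(v)\le0$, and then $\mathcal R(f)\ge pw/2$.

Let $p^+$ and $p^-$ be the fractions of the sample that fall in the atom and agree or disagree with the Bayes rule. As a function of the value $z=f(v)$, the atom contributes
$$p^+(1-z)_++p^-(1+z)_+$$
to the empirical risk. We call the negative of a subgradient a *force*. Forces are nonincreasing in $z$. They equal $p^+$ for $z<-1$, $p^+-p^-$ for $|z|<1$, and $-p^-$ for $z>1$.

For $q>1$, let $N$ denote the penalty $\|c\|_q^q$ as a function on the span of the sample. The solution of (2) satisfies
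$$\gamma\nabla N=\sum_vF_v\,v\tag{12}$$
for some choice of forces $F_v$.

Our distributions consist of *blocks* of atoms in mutually orthogonal subspaces. Unused mass is put on a clean unit vector, which forms one more block. All atoms below have norm at most $5$. We multiply each block by a number in $[1/10,1/5]$, chosen so that different blocks never share a positive empirical eigenvalue. This is possible because there are finitely many possible samples.

Every empirical feature then lies in one block, and both (2) and the KPM separate over the blocks. The multipliers change the eigenvalues and the effective value of $\gamma$ only by bounded factors, so we suppress them.

The *basic block* $\mathsf B(\varepsilon)$ lies in a plane with orthonormal basis $e,e'$.

| Name | Vector | Mass | Level |
|---|---|---|---|
| anchor | $e$ | $1/10$ | $1/2$ |
| two guards | $4e\pm e'$ | $1/10$ each | $1$ |
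| probe | $e'-e$ | $\varepsilon$ | $1$ |

The vector $e+2e'$ minimizes the hinge risk at every atom of this block. We write $u=f(e)$ and $u'=f(e')$. If neither the anchor nor the probe is lost, then $u'>u>0$.

We always have $\varepsilon\to0$ and $m\varepsilon\to\infty$. With probability $1-o(1)$, the probe has empirical mass at most $2\varepsilon$, and the fractions $p^\pm$ of all atoms of constant mass are within $m^{-1/2}\log m$ of their means. We work on this event. The anchor then has force at least $1/50$ for $u<1$ and at most $-1/50$ for $u>1$.

Given $k$ with $k/m\to0$, put
$$h=(k/m)^{1-\theta},\qquad\mu=\frac1{mh^2},\qquad\text{so that}\quad k\mu=(k/m)^{2\theta-1},\quad kh\mu=(k/m)^\theta.\tag{13}$$
A *cell* is an atom of mass $\mu$ and level $h/2$. Each construction has $k$ cells, and all other atoms have level at least $1/2$. Condition (3) holds with $A\ge2$, since $k\mu=h^s$ for $s<\infty$ and $h=1$ for $s=\infty$.

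Call a cell *bad* if $p^+-p^-\le-h\mu$. The variable $m(p^+-p^-)$ has mean $1/(2h)$ and variance $(1+o(1))h^{-2}$, and the threshold for it is $-1/h$. Hence each cell is bad with probability at least a constant $2p_0>0$. For small $h$ this follows from the Berry–Esseen theorem. For $h$ bounded below, consider the event that the cell receives exactly $\lceil1/h\rceil$ points, all mislabeled.

With probability at least $p_0$ there are therefore at least $p_0k$ bad cells, and we work on this event too. Losing $p_0k/2$ cells costs a constant times $(k/m)^\theta$.

### B.2 Proof of Theorem 2(a)

Take $k=1$ and use the two guards together with one cell, which is either $e'$ or $-e'$. The two distributions have the same marginal. The vectors $e\pm e'$ are their hinge minimizers in this block, and all positive eigenvalues are bounded below. So both distributions belong to $\mathcal P$.

The Kullback–Leibler divergence between the two sample laws is $O(m\mu h^2)=O(1)$. For any classifier, the two excess errors sum to at least $h\mu/2=m^{-\theta}/2$. Le Cam's two-point argument proves the claim. ■

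### B.3 Proof of Theorem 2(b)

Choose a large constant $C_*$ and a small constant $\varepsilon_0$, and put
$$k=\lfloor m^\kappa(\log m)^{-C_*}\rfloor,\qquad t=k^{-1/q},\qquad\varepsilon=\varepsilon_0\,t\,kh\mu.$$
By (13), it suffices to prove $\mathcal R(f^{\mathbf z})\gtrsim\varepsilon$ for every $\gamma$. Also put
$$\chi=h\mu\log m,\qquad\eta=k\mu\log^6m.$$
Then $\chi\le\eta/k\le\eta t$. We take $C_*$ so large that $\eta^{q-1}\log m\to0$.

The first block is $\mathsf B(\varepsilon)$. The second is another copy of $\mathsf B(\varepsilon)$, enlarged by orthonormal vectors $e_1,\dots,e_k$. With $\bar e=e+t(e'-2e)$, we add to it

- the cells $\bar e+\sigma_ie_i$;
- clean atoms $4\bar e-\sigma_ie_i$ of mass $\mu/4$, which we call *mirrors*.

The numbers $\sigma_i^2\in[1/2,1]$ are fixed in Step 2.

The mirrors cancel the population covariance between the plane and each $e_i$. Both planes are thus invariant under $L_K$, with eigenvalues bounded below. The vector $e+2e'$ takes the value $1$ on cells and $4$ on mirrors. So (5) holds for any given $r$. Apart from five eigenvalues, there are $k$ positive eigenvalues of order $\mu\le k^{-\alpha}$, so (4) holds.

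*Step 1. Large $\gamma$ fails on the first block.* Suppose that $u'>u>0$ in this block. Its empirical covariance is $\operatorname{diag}(33/10,2/10)+o(1)$, so its features are $e$ and $e'$ up to signs and $o(1)$. It follows that
$$\partial_{u'}N\ge(u')^{q-1},\qquad\partial_uN\le2\partial_{u'}N.$$

Suppose the guard $4e+e'$ has nonzero force. Then $4u+u'\le1$, so the other guard has full force and $u<1$. Equation (12) gives $\gamma\partial_{u'}N\le o(1)$ and $\gamma\partial_uN\ge1/50-2\varepsilon$, a contradiction.

So this force is zero, which implies $u'>1/5$. Now (12) gives $\gamma(u')^{q-1}\le2\varepsilon$. Hence either the anchor or the probe is lost, or $\gamma\le10\varepsilon$. From now on we assume $\gamma\lesssim\varepsilon$ and consider only the second block.

*Step 2. The empirical features of the second block.* Let $n_i$ and $n_i'$ be the sample counts of the $i$th cell and mirror. By Bernstein's inequality, with probability $1-o(1)$ they are all within $Ch^{-1}\log m$ of their means $h^{-2}$ and $h^{-2}/4$. Moreover, every cell has $|p^+-p^-|\lesssim\chi$.

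Discard the indices with $n_i+n_i'=0$. The other totals lie in a deterministic set $\mathcal W$ of positive integers with
$$|\mathcal W|\lesssim h^{-1}\log m,\qquad\sum_{n\in\mathcal W}1/n\lesssim h\log^2m.$$
Choose the $\sigma_i^2$ successively so that
$$|n\sigma_i^2-n'\sigma_j^2|\gtrsim\frac1{k\log^3m}\qquad(i\ne j,\ n,n'\in\mathcal W).$$
This is possible because, for a gap $g$, each earlier index excludes a set of measure $O(g\log^3m)$.

The empirical covariance has a $2\times2$ block $M\ge I/10$ on the plane. On the span of the $e_i$ it is diagonal, with entries $d_i=\sigma_i^2(n_i+n_i')/m=o(1)$ separated by at least a constant times $1/(mk\log^3m)$. The off-diagonal columns are $\chi_i\bar e$, where
$$\chi_i=\sigma_i(n_i-4n_i')/m=O(\chi).$$
The off-diagonal part has norm $o(1)$. So two eigenvalues are bounded below, and the others are $o(1)$.

Let $(a,v)$ be a unit eigenvector with eigenvalue $\lambda$, where $a$ is its component in the plane. Then
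$$(\lambda-d_i)v_i=\chi_i\langle\bar e,a\rangle,\qquad(\lambda-M)a=\bar e\sum_i\chi_iv_i.$$
For the two large eigenvalues we get $v_i=O(\chi)$.

For a small eigenvalue we get $\|a\|_2\lesssim\chi\|v\|_1$. Let $d_j$ be the diagonal entry nearest to $\lambda$. Then
$$|v_i|\lesssim\frac{\chi^2\|v\|_1}{|d_i-d_j|}\quad(i\ne j),\qquad\sum_{i\ne j}\frac{\chi^2}{|d_i-d_j|}\lesssim\chi^2mk\log^4m=\eta.$$
Hence $\|v\|_1\lesssim1$, $\|a\|_2\lesssim\chi$ and $|v_j|=1-O(\eta)$. By orthogonality, different eigenvectors have different indices $j$.

After ordering the features and choosing their signs, the matrix $U$ whose columns are the features therefore has two properties.

- On the coordinates $e_i$, the absolute row and column sums of $U-I$ are $O(\eta)$.
- The entries linking these coordinates with the plane are $O(\chi)$.

In particular, all absolute row and column sums of $U$ are bounded.

*Step 3. The forces at the solution.* Write the solution in this block as $f=ue+u'e'+\sum_iv_ie_i$, and let $\|f\|_\infty$ be its largest absolute coordinate. With $J(z)=\operatorname{sgn}(z)|z|^{q-1}$ applied coordinatewise,
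$$\nabla N=qU\,J(U^Tf).$$

The objective of the block is at most $1$, by comparison with zero. The anchor and guards therefore force $|u|+|u'|\lesssim1$. The penalty gives $\gamma\|f\|_\infty^q\le1$, so
$$\|\gamma\nabla N\|_\infty\lesssim\gamma\|f\|_\infty^{q-1}\le\gamma^{1/q}=o(1).\tag{14}$$

The probe, cells and mirrors have total empirical mass $o(1)$. Let $F_\pm\ge0$ be the forces of the guards. The two plane coordinates of (12) read
$$F_{\rm anchor}+4(F_++F_-)=o(1),\qquad F_+-F_-=o(1).$$
The first equation excludes $u<1$. So at most one guard has nonzero force, and both forces are $o(1)$. Then $F_{\rm anchor}=o(1)$, which gives $u=1$. Consequently $f(\bar e)=1+O(t)$.

Let $F_i$ and $F_i'$ be the forces of the $i$th cell and mirror, and put $V=\max\{t,\max_i|v_i|\}$. By Step 2, the $i$th coordinate of $U^Tf$ is $v_i+O(\eta V)$. By (14), the two leading features contribute $O(\chi\gamma^{1/q})=o(h\mu)$ to $\gamma\,\partial_{v_i}N$. Since $J$ is Hölder continuous of order $q-1$, equation (12) gives, uniformly in $i$,
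$$\sigma_i(F_i-F_i')=\gamma qJ(v_i)+O(\eta^{q-1}\gamma V^{q-1})+o(h\mu).\tag{15}$$

We claim that $\gamma V^{q-1}\lesssim\chi$. If $V\le Ct$, this follows from
$$\gamma t^{q-1}\lesssim\varepsilon_0kt^qh\mu=\varepsilon_0h\mu.\tag{16}$$
Otherwise take $i$ with $|v_i|=V$.

- If $v_i>0$, the value of the cell exceeds $1$, so $F_i-F_i'\le0$.
- If $v_i<0$, the value of the cell is below $1$ and that of the mirror exceeds $1$. So $F_i-F_i'\ge p^+-p^-\ge-C\chi$.

In either case (15) proves the claim. Both error terms in (15) are therefore $o(h\mu)$.

If $F_i>0$, the value of the cell is at most $1$. Then $v_i\le Ct$ and $F_i'=0$, and (15) and (16) give $F_i\le(C\varepsilon_0+o(1))h\mu$. If $F_i'>0$, then $v_i>1$ and $F_i\le0$, and (15) gives $F_i'=o(h\mu)$. Thus, for every $i$,
$$F_i\le(C\varepsilon_0+o(1))h\mu,\qquad F_i'=o(h\mu).\tag{17}$$

*Step 4. Small $\gamma$ fails on the second block.* Suppose that the probe is not lost and that fewer than $p_0k/2$ cells are lost. Then $u'>1$, so $F_+=0$. At least $p_0k/2$ bad cells have positive value, and each of them has $F_i\le-h\mu$. The $e'$ coordinate of (12), with (17), gives
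$$\gamma\partial_{u'}N\le2\varepsilon+t\sum_i(F_i+4F_i')\le\big(C\varepsilon_0+o(1)-p_0/2\big)\,tkh\mu.$$
On the other hand, (14) and the bound on $V$ give
$$|\gamma\partial_{u'}N|\lesssim\gamma+\chi\lesssim(\varepsilon_0+o(1))\,tkh\mu,$$
because $tk$ grows like a power of $m$. For small $\varepsilon_0$ these inequalities are incompatible. So the probe or $p_0k/2$ cells are lost, and $\mathcal R(f^{\mathbf z})\gtrsim\varepsilon$. ■

### B.4 Proof of Theorem 3(b)

Put $R=m^{\theta_2(1-\beta)/(1+\beta)}$. Use the preceding construction with $q=2$, but replace $e'$ by $e'/R$ in both blocks and take $t=Rk^{-1/2}$. The condition $\beta>\beta_0$ ensures that $t\to0$. The quantity $\varepsilon=\varepsilon_0tkh\mu$ is at most a constant times
$$Rm^{-\theta_2}=m^{-2\beta\theta_2/(1+\beta)},$$
and agrees with it up to a power of $\log m$.

Conditions (3) and (4) still hold. A hinge minimizer has norm $O(R)$. Setting its $e'$ coordinates to zero leaves a vector of bounded norm with excess hinge risk $O(\varepsilon+tkh\mu)=O(\varepsilon)$. Since $\varepsilon^{1-\beta}R^{2\beta}\lesssim1$, we get
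$$\mathcal D(\gamma)\lesssim\gamma+\min\{\varepsilon,\gamma R^2\}\lesssim\gamma^\beta\qquad(\gamma\le1).$$
For $\gamma>1$ use $\mathcal D(\gamma)\le1$.

Write $u'=f(e'/R)$. The penalty of a block is exactly $u^2+R^2(u')^2+\sum_iv_i^2$, so the analysis of the features in Step 2 is unnecessary. Step 1 now shows that an anchor or probe is lost unless $\gamma R^2\lesssim\varepsilon$. In the remaining case (15) holds without error terms, and (16) becomes
$$\gamma t\lesssim\varepsilon t/R^2=\varepsilon_0h\mu.$$
Also $\gamma\partial_uN$ and $\gamma\partial_{u'}N$ are $O(\varepsilon)$. Steps 3 and 4 then give $\mathcal R(f^{\mathbf z})\gtrsim\varepsilon$ as before. ■

## Appendix C. Proof of Theorem 4

We use the constructions of Section B.1, with
$$k=\lceil m^{\theta/(\varrho+\theta)}\rceil,\qquad t=k^{-\varrho},\qquad\sigma^2=k^{1-\alpha},\qquad\tau=\tau_0k^{-\alpha/2},$$
where $\tau_0$ is a small constant. Since $t\asymp(k/m)^\theta$, it suffices to prove $\mathcal R(f)\gtrsim t$.

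*The distribution.* The first block is $\mathsf B(t/10^4)$, enlarged by a unit vector $e''$ and two atoms
$$e\pm(te'-\tau e''),$$
each of mass $1/1000$ and level $1/2$. Its hinge minimizer is $e+2e'+(2t/\tau)e''$.

Let $p$ be the sum of the masses of the two new atoms, and let $d$ be the mass of the first minus that of the second. The population and empirical covariances both have the form
$$\begin{pmatrix}M&n\\ n^T&\tau^2p\end{pmatrix},\qquad n=-\tau(d,\,tp)^T,\qquad M\ge I/10.$$
The smallest eigenvalue $\lambda$ is at most $\tau^2$. Its eigenvector is $(-a_1,-a_2,1)$, where $a=(M-\lambda)^{-1}n$. The other two eigenvalues are at least $1/10$.

In the population $d=0$. Then $a=O(t\tau)$, and the determinant shows that $\lambda\asymp\tau^2$. The component of the hinge minimizer along the last eigenvector is $O(t/\tau)=O(\lambda^r)$, as (5) requires.

The second block has an orthonormal basis $e_0,e_1,\dots,e_k$. For $1\le i\le k$ it contains

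- the cell $e_0+\sigma e_i$;
- the clean atom $4e_0+\sigma e_i$, of mass $1/(10k)$;
- the clean atom $4e_0-\sigma e_i$, of mass $1/(10k)+\mu/4$.

Its hinge minimizer $e_0$ is a population eigenvector with eigenvalue of order $1$. The other $k$ eigenvalues are of order $k^{-\alpha}$. Hence $\rho\in\mathcal P$.

With probability $1-o(1)$, every clean atom of the second block has empirical mass at least $1/(20k)$. All empirical eigenvalues of that block are then at least $k^{-\alpha}/10$, and they exceed $\lambda$ if $\tau_0$ is small. We also require $d\ge0$ in the sample. By the symmetry between the two new atoms, this at most halves the probability of having $p_0k$ bad cells.

*Case 1. The KPM uses every feature of the second block.* It can take $f(e_0)=1$ and give each cell its majority label as value. All clean atoms then have value at least $2$. This minimizes the empirical loss at every atom simultaneously, so every minimizer does the same. All bad cells are therefore lost, and $\mathcal R(f)\gtrsim kh\mu\asymp t$.

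*Case 2. The KPM omits a feature of the second block.* Then it also omits the last feature of the first block. If it uses no feature of the first block, the anchor is lost. If it uses one, that feature is $\pm e+o(1)$, so the anchor or the probe is lost.

Suppose it uses two. Its functions on this block are parametrized by $(u,u')$, with $f(e'')=a_1u+a_2u'$. Their values at the two new atoms are
$$u\pm(t'u'+\xi u),\qquad t'=t-\tau a_2,\qquad\xi=-\tau a_1.$$
We have $0\le d\lesssim m^{-1/2}\log m$, and the off-diagonal entry of $M$ is $O(m^{-1/2}\log m+t)$. Since $mt$ grows like a power of $m$, the formula for $a$ gives
$$t'=(1+o(1))t,\qquad\xi=o(1),\qquad\xi\ge-o(t).$$

Assume that a minimizer has $u'>u>0$. We compare it with $(1,0)$, where the guards have zero loss. For the remaining atoms we proceed in two moves.

First replace $u$ by $1$. The loss of the anchor falls by at least $|u-1|/50$. The loss of the probe and the two new atoms rises by at most $|u-1|/100$.

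Then replace $u'$ by $0$. The loss of the probe rises by at most $tu'/5000$. At values $1\pm z$, the combined loss of the two new atoms is $1$-Lipschitz in $z$ and has slope at least $1/2000$ for $z>0$. It therefore falls by at least $t'u'/2000-o(t)$.

For large $m$ the total decrease is at least
$$\frac{|u-1|}{100}+\frac{tu'}{4000}-o(t).$$
This is positive, because $|u-1|+u'\ge1$. That contradicts minimality. So the anchor or the probe is lost, and again $\mathcal R(f)\gtrsim t$. ■

## References

G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36:489–531, 2008.

G. Blanchard, P. Massart, R. Vert, and L. Zwald. Kernel projection machine: a new tool for pattern recognition. *Advances in Neural Information Processing Systems*, 2004.

G. Blanchard and L. Zwald. Finite dimensional projection for classification and statistical learning. *IEEE Transactions on Information Theory*, 54:4169–4182, 2008.

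V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. *International Conference on Artificial Intelligence and Statistics*, 2023.

A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco. The Nyström method for convex loss functions. *Journal of Machine Learning Research*, 25, 2024. arXiv:2006.10016.

L. H. Dicker, D. P. Foster, and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and the qualification of regularization operators. *Electronic Journal of Statistics*, 11:1022–1047, 2017.

X. Guo, J. Fan, and D. X. Zhou. Sparsity and error analysis of empirical feature-based regularization schemes. *Journal of Machine Learning Research*, 17(89):1–34, 2016.

X. Guo and D. X. Zhou. An empirical feature-based learning algorithm producing sparse approximations. *Applied and Computational Harmonic Analysis*, 32:389–400, 2012.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

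M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems*, 2013.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 2010.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35:575–607, 2007.

B. Tarigan and S. van de Geer. Classifiers of support vector machine type with $\ell_1$ complexity regularization. *Bernoulli*, 12:1045–1076, 2006.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166, 2004.

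R. C. Williamson, A. J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Transactions on Information Theory*, 47:2516–2532, 2001.
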